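# Unconditional and Nearly Tight Lower Bounds for Interactive Proofs with Noisy Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Amit, Goldwasser and Rothblum (ECCC 2026) introduced *noisy interactive proofs of proximity* (noisy IPPs), in which each party sees the input through its own persistent random noise. They distinguish four regimes. With a clean prover and a known noise rate, they give a protocol for all of NC with $\widetilde O(n^{2/3})$ queries and communication. In the other three regimes they prove impossibility, assuming exponentially hard pseudorandom generators in $\mathsf{NC}^1$.

We prove nearly tight lower bounds in all four regimes, with no computational assumption. They hold for one language in $\mathsf{NC}^1$, against computationally unbounded verifiers that use private coins, any number of rounds, and $q\le\delta n$ adaptive queries, where $\delta>0$ is a constant. In the three hard regimes, the communication must be $\Omega(n/(\log n\,(\log\log n)^2))$. In the remaining regime it must be $\widetilde\Omega(n^{2/3}+n/\sqrt q)$. Hence the exponent $2/3$, and the whole query–communication tradeoff of the known protocol, are optimal. We also show that robustness $\rho$ requires communication $\widetilde\Omega(\rho n)$.

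All of these results follow from one simulation theorem. If the input has bounded independence and a small amount of noise is hidden from the prover, then any short interaction can be reproduced on a uniformly random input.

## 1 Introduction

In an interactive proof of proximity (IPP), a verifier reads a few bits of a long input and, with the help of an untrusted prover, checks that the input is close to a language. Every language in NC has an IPP with $\widetilde O(\sqrt n)$ queries and communication [RVW13, RR20]. These protocols need the two parties to agree on the input bit by bit, which fails when each party takes its own measurements.

Amit, Goldwasser and Rothblum [AGR26] modeled this situation and classified when general protocols exist. Their classification leaves two questions. First, does noise rule out efficient verification by itself, or only together with cryptographic hardness? Second, where verification is possible, must its cost rise from $\sqrt n$ to $n^{2/3}$? We answer both up to polylogarithmic factors.

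### 1.1 The Model

In a noisy IPP, each party has a private copy of $x\in\{0,1\}^n$ in which every bit was flipped independently, once, before the protocol starts. The verifier should accept when $x\in\mathcal L$ and the prover is honest. It should reject when $x$ is $\varepsilon$-far from $\mathcal L$, even if the prover knows $x$ exactly.

The honest prover may be *clean* or *noisy*, and the verifier may know its noise rate *exactly* or only through an *upper bound*. This gives four regimes. We write $q$ for the query complexity and $c$ for the total communication. Circuit classes are logspace-uniform.

### 1.2 Results

#### 1.2.1 Impossibility Without Assumptions

Our first result removes the cryptographic assumption from [AGR26, Theorem 1.3] for verifiers with sublinear query complexity, at a nearly logarithmic cost in the bound.

**Theorem 1.1** (informal version of Theorems 4.3 and 4.4). *For all constants $\varepsilon,\eta\in(0,1/2)$ there are $\delta>0$ and $\mathcal L\in\mathsf{NC}^1$ such that every noisy IPP for $\mathcal L$ with proximity $\varepsilon$ and $q\le\delta n$ has*
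$$c=\Omega\left(\frac{n}{\log n\,(\log\log n)^2}\right)$$
*in each of the following settings.*

1. Noisy prover. *The honest prover has noise rate $\eta$. Both rates are known, and the verifier may even be clean.*
2. Unknown rate. *The honest prover is clean, and the verifier knows only that its own rate is at most $\eta$.*

The conditional bound of [AGR26] is $\Omega(n)$ and allows $q=n$, for polynomial-time verifiers, so Theorem 1.1 does not subsume it. We do not know whether our logarithmic loss is needed.

Some limit on $q$ is needed, however. If $\eta<\varepsilon/2$, a verifier can read its whole view and accept when that view is $\varepsilon/2$-close to $\mathcal L$. This uses no communication, and takes polynomial time if $\mathsf P=\mathsf{NP}$. For unbounded verifiers such as ours, the previous bound was $q+c=\Omega(n/\log n)$, under a non-uniform cryptographic assumption [AGR26, footnote 11].

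#### 1.2.2 The Optimal Tradeoff with a Clean Prover and a Known Rate

In the remaining regime, we know of no earlier bound for NC beyond the noiseless one, $qc=\Omega(n)$, which is itself conditional [KR15].

**Theorem 1.2** (informal version of Theorem 4.5). *For the same language, every noisy IPP with a clean prover, a known constant verifier noise rate in $(0,1/2)$, and $q\le\delta n$ has*
$$c=\Omega\left(\frac{n^{2/3}}{\log^2 n}+\frac{n}{\sqrt q\,\log^3 n}\right).$$

For every $\alpha\in(0,2/3]$, the protocol of [AGR26, Corollary 4.2 and footnote 12] handles all of NC with $\widetilde O(n^\alpha)$ queries and $\widetilde O(n^{1-\alpha/2})$ communication. Theorem 1.2 matches it at every such $\alpha$. It also shows that raising the number of queries from $n^{2/3}$ to $\delta n$ does not help. The worst-case value of $q+c$ over NC is therefore as follows, unconditionally.

| | Exact rate known | Upper bound only |
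|---|---|---|
| Clean prover | $\widetilde\Theta(n^{2/3})$ | $\widetilde\Omega(n)$ |
| Noisy prover | $\widetilde\Omega(n)$ | $\widetilde\Omega(n)$ |

#### 1.2.3 Robust IPPs

An IPP is $\rho$-robust if, on far inputs, the queried bits are likely to be $\rho$-far from every accepting pattern.

**Theorem 1.3** (informal version of Theorem 4.6). *For the same language, every $\rho$-robust IPP with $q\le\delta n$ has $c=\Omega(\rho n/\log^3 n)$.*

The protocol of [RR20], as analyzed in [HR24], has communication $\widetilde O(\rho n)$, so this bound is nearly tight. The earlier result [AGR26, Theorem 1.4] excludes $c=o(n)$ for constant $\rho$. It requires a cryptographic assumption, soundness error $O(1/\log n)$, and succinct decision predicates.

### 1.3 Technical Overview

**The cheating prover.** Our language supports an $\Omega(n)$-wise uniform distribution $\mathcal D$, while uniform strings are far from it. For a partial transcript $\sigma$, let $h_\sigma(x)$ be the probability that the honest prover on $x$ plays according to $\sigma$. We compute the low-degree Fourier coefficients of $h_\sigma$ under $\mathcal D$, and then apply the noise operator $T_\theta$. This gives a polynomial $g_\sigma$ on the entire cube.

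The construction is linear, so the $g_\sigma$ satisfy the consistency equations of a prover strategy in every round. On a uniform input, they reproduce the honest acceptance probability exactly. Their only defect is that they may be negative. The cheating prover follows their positive parts, and we must show that the negative parts are small.

**Noise removes the negative part.** Let $g$ be the truncation before noise is applied. Put $\pi=\mathbb E[g]$ and $\Lambda(t)=\|T_tg\|_1$. Then $\Lambda(t)\ge\pi$, with equality exactly when $T_tg\ge0$. On low-degree polynomials, $T_tg$ acts as a nonnegative measure, so it obeys the Cauchy–Schwarz inequality. We deduce that
$$\Lambda(t+\tau)^2\le\pi\,\Lambda(t)+2^{-\Omega(c)}\qquad\text{for some }\tau=\widetilde O(c/n).$$
Each such step essentially halves $\log(\Lambda/\pi)$. Hence $O(\log c)$ steps suffice, and the total noise is $\theta=\widetilde O(c/n)$.

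**Finding the noise.** It remains to find noise that is hidden from the prover. An unknown rate or a noisy prover supplies $\theta=\Omega(1)$, and robustness supplies $\theta=\Omega(\rho)$. With a known rate, the verifier has to detect a change of order $\theta$ in that rate. This takes $\Omega(\theta^{-2})$ queries and also $\Omega(\theta^{-2})$ communication, which gives Theorem 1.2.

### 1.4 Related Work

**Lower bounds for IPPs.** The closest work is [AGR26], which builds on [KR15]. From it we take the idea of deriving a hidden seed by hashing one block of the input. Unconditional bounds for noiseless IPPs with constantly many rounds appear in [RVW13]. For unrestricted rounds, Wood [Woo26] adapts the Forrelation bound of [BHN+26] to obtain an $n^{\Omega(1)}$ bound, and proves a linear bound for random, non-explicit properties. Large dual distance is a standard source of hardness in property testing; see [BHR05].

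**Techniques.** Our simulation theorem is an interactive relative of the dense model theorem [RTTV08] and the leakage lemma of [GW11]. Truncating a density to low degree follows the idea of pseudo-calibration [BHK+19]. Bounded independence plus noise is studied in [HLV18], and related low-degree conditions in [HKK+26].

Our approximation lemma uses a weighted estimate in the style of Combes and Thomas [CT73]. For complex-analytic multiplier bounds on the cube, see [EI20]. A more direct route would be a general $L^4$ approximation bound. That bound is dual to the heat smoothing conjecture at exponent $4/3$, which is false [HI26].

**Organization.** Section 2 contains the definitions and the external results we use. Section 3 proves the simulation theorem, and Section 4 derives the lower bounds. Appendix A proves the approximation lemma.

## 2 Definitions and Tools

### 2.1 Noisy and Robust IPPs

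**Definition 2.1** (Noisy IPP [AGR26]). *At rates $(\eta^{\mathcal P},\eta^{\mathcal V})$, each party $A$ has oracle access to $x\oplus\xi^A$, where the masks $\xi^A\leftarrow\mathsf{Bernoulli}(\eta^A)^n$ are independent. A* noisy $\varepsilon$-IPP *for $\mathcal L$ at these rates satisfies:*

- ***Completeness.*** *For $x\in\mathcal L$, the honest prover is accepted with probability at least $2/3$.*
- ***Soundness.*** *For $x$ that is $\varepsilon$-far from $\mathcal L$, every strategy, which may depend on $x$, is accepted with probability at most $1/3$.*

*When the rate is unknown, one verifier must work for all admissible rates.*

**Definition 2.2** (Robust IPP [HR24]). *In an* $(\varepsilon,\rho)$-robust IPP *there is no noise. The interaction precedes all queries, and determines a query set $Q$ and an accepting set $A\subseteq\{0,1\}^Q$. For $x\in\mathcal L$, the honest prover achieves $x|_Q\in A$ with probability at least $2/3$. For $\varepsilon$-far $x$ and any prover, $x|_Q$ is within relative distance $\rho$ of $A$ with probability at most $1/3$.*

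Verifiers may be non-uniform and unbounded, and may use private coins. In a noisy IPP they may interleave adaptive queries with messages. As usual, the transcript so far determines who sends the next bit; making messages self-delimiting ensures this at a constant-factor cost. We pad all transcripts to exactly $c\ge2$ bits.

### 2.2 Analysis on the Cube

Logarithms are binary. Expectations and norms are under the uniform distribution unless indicated. We write $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$, and $f^{=j}$, $f^{\le j}$, $f^{>j}$ for the parts of $f$ of the indicated degrees.

Let $\mathcal B_t$ be the distribution with independent $\mathsf{Bernoulli}((1-e^{-t})/2)$ bits. Noise of rate $\eta$ is $\mathcal B_{t(\eta)}$, where $t(\eta)=-\ln(1-2\eta)$. The parameters $t$ add when independent masks are XORed. The operator $T_tf(x)=\mathbb E_{\nu\leftarrow\mathcal B_t}f(x\oplus\nu)$ is self-adjoint, and $T_t\chi_S=e^{-t|S|}\chi_S$.

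A distribution $\mathcal D$ is *$K$-wise uniform* if $\mathbb E_{\mathcal D}f=\mathbb Ef$ whenever $\deg f\le K$. XORing an independent string preserves this property. For a measure $\lambda$ we write $\lambda(f)=\sum_x\lambda(x)f(x)$.

We use three known results.

**Fact 2.3** (Bonami's lemma; see [O'D14]). *If $\deg f\le d$, then $\|f\|_4\le3^{d/2}\|f\|_2$.*

**Fact 2.4** ([CP17]). *If $A$ is an operator on a finite-dimensional complex Hilbert space and $F$ is entire, then*
$$\|F(A)\|\le(1+\sqrt2)\sup_{\|u\|=1}|F(\langle Au,u\rangle)|.$$

**Fact 2.5** ([HLPS19, inequality (10)]). *Two parties hold strings whose coordinate pairs are independent, each pair consisting of unbiased bits that agree with probability $(1+\mu)/2$. Let $\Pi_\mu$ be the transcript distribution of a deterministic $b$-bit protocol with any number of rounds. Then $D_{\mathrm{KL}}(\Pi_\mu\|\Pi_0)\le\mu^2b$.*

## 3 Simulating the Prover on a Uniform Input

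**Theorem 3.1** (Simulation). *There is an absolute constant $C$ with the following property. Let $\theta\in(0,1]$ and integers $c\ge2$ and $K$ satisfy*
$$\theta K\ \ge\ C\,c\log c\cdot\log^2\!\left(\frac{2\log c}{\theta}\right).\tag{1}$$
*Let $\mathcal D$ be $4K$-wise uniform on $\{0,1\}^n$, and let $(\mathcal P_x)_x$ be randomized prover strategies for a $c$-bit interaction. Then there are strategies $(\mathcal P^*_z)_z$ such that every verifier $\mathcal V$ making at most $K$ queries satisfies*
$$\left|\Pr_{x\leftarrow\mathcal D,\ \nu\leftarrow\mathcal B_\theta}[\mathcal V^{x\oplus\nu}\text{ accepts }\mathcal P_x]-\Pr_{z\leftarrow\{0,1\}^n}[\mathcal V^{z}\text{ accepts }\mathcal P^*_z]\right|\le0.01 .$$

### 3.1 Noisy Truncations Are Almost Nonnegative

We start with an approximation lemma, proved in Appendix A. Its main content is the bound on the product $ss'$.

**Lemma 3.2** (Approximation). *There is an absolute constant $C_0\ge1$ with the following property. Let $m\ge1$ be an integer, let $\tau\in(0,1]$, and let $p=T_\tau\psi$ for some $\psi:\{0,1\}^n\to[-1,1]$. Then there are real polynomials $s,s'$ of degree at most $C_0(m/\tau)\log^2(2/\tau)$ such that $\|s\|_2\le1$ and*
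$$\|s-p\|_2,\quad\|s'-p\|_2,\quad\|ss'-p^2\|_2\ \le\ 7e^{-m}.$$

**Lemma 3.3** (Positivity). *Let $m\ge1$ be an integer and $\theta\in(0,1]$. Put $J=\lceil\log(200m)\rceil$ and $\tau=\theta/J$, and suppose $K\ge2C_0(m/\tau)\log^2(2/\tau)$. Let $\mathcal D$ be $2K$-wise uniform, and let $\lambda$ be a measure with $0\le\lambda\le\mathcal D$ pointwise. If a real function $g$ satisfies $\mathbb E[gf]=\lambda(f)$ whenever $\deg f\le K$, then*
$$\|T_\theta g\|_1\le1.005\,\lambda(1)+7e^{-m/2}+e^{-m}\|g\|_2 .$$

*Proof.* Since $\theta K\ge m$, we have $\|T_\theta g^{>K}\|_1\le e^{-m}\|g\|_2$. It remains to treat $g_0=g^{\le K}$. We have
$$\|g_0\|_2^2=\lambda(g_0)\le(\mathbb E_{\mathcal D}\,g_0^2)^{1/2}=\|g_0\|_2,$$
so $\|g_0\|_2\le1$.

Write $\pi=\lambda(1)\le 1$, $g_t=T_tg_0$, $\Lambda(t)=\|g_t\|_1$ and $\beta=7e^{-m}$. Define the measure $\lambda_t$ by $\lambda_t(f)=\lambda(T_tf)$, and define $\mathcal D_t$ in the same way. Then $0\le\lambda_t\le\mathcal D_t$, the mass of $\lambda_t$ is $\pi$, and $\mathcal D_t$ is $2K$-wise uniform. Moreover $\|g_t\|_2\le1$, and $\mathbb E[g_tf]=\lambda_t(f)$ whenever $\deg f\le K$.

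**One step.** Fix $t\ge0$ and apply Lemma 3.2 to $\psi=\operatorname{sign}(g_{t+\tau})$. The polynomials $s,s'$ have degree at most $K/2$. The numbers $\Lambda(t+\tau)=\mathbb E[g_tp]$ and $\lambda_t(s)=\mathbb E[g_ts]$ lie in $[-1,1]$ and differ by at most $\beta$. Cauchy–Schwarz for $\lambda_t$ gives
$$\Lambda(t+\tau)^2\le\lambda_t(s)^2+2\beta\le\pi\,\lambda_t(s^2)+2\beta .$$
Since $\lambda_t\le\mathcal D_t$ and $\mathcal D_t$ is $2K$-wise uniform,
$$|\lambda_t(s^2)-\lambda_t(ss')|\le\mathbb E_{\mathcal D_t}|s(s-s')|\le\|s\|_2\|s-s'\|_2\le2\beta .$$
Since $\deg(ss')\le K$ and $p^2\le1$,
$$\lambda_t(ss')=\mathbb E[g_tss']\le\mathbb E[g_tp^2]+\beta\le\Lambda(t)+\beta .$$
Put $\kappa=6e^{-m/2}$, so that $5\beta\le\kappa^2$. The three inequalities give
$$\Lambda(t+\tau)^2\le\pi\Lambda(t)+\kappa^2.\tag{2}$$

**Iteration.** Let $\bar\pi=\pi+\kappa$. If $\bar\pi\ge1$, we are done because $\Lambda(\theta)\le1$. Otherwise let $b_j=\bar\pi^{\,1-2^{-j}}$, and note that $b_j\ge\bar\pi\ge\kappa$. We have $\Lambda(0)\le1=b_0$. If $\Lambda(j\tau)\le b_j$, then (2) gives
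$$\Lambda((j+1)\tau)^2\le(\pi+\kappa)b_j=b_{j+1}^2 .$$
So $\Lambda(\theta)\le b_J$. Finally, $\bar\pi\ge e^{-m/2}$ and $2^J\ge200m$ imply
$$b_J\le e^{1/400}\bar\pi\le1.005\,\pi+7e^{-m/2}.\qquad\square$$

### 3.2 Proof of Theorem 3.1

Set $m=2c+20$. For large enough $C$, condition (1) implies the hypothesis on $K$ in Lemma 3.3. For $h:\{0,1\}^n\to[0,1]$, define
$$\tilde h=\sum_{|S|\le2K}\mathbb E_{\mathcal D}[h\chi_S]\,\chi_S .$$
Then $\mathbb E[\tilde hf]=\mathbb E_{\mathcal D}[hf]$ whenever $\deg f\le2K$. The characters in this sum are orthonormal under $\mathcal D$, so Bessel's inequality gives $\|\tilde h\|_2\le1$.

The verifier's messages may depend on the bits it has read. We therefore need Lemma 3.3 inside the leaves of a decision tree.

**Claim 3.4.** *If $v:\{0,1\}^n\to\{0,1\}$ has a decision tree of depth at most $K$, then*
$$\mathbb E\big[|T_\theta\tilde h|\,v\big]\le1.005\,\mathbb E_{\mathcal D}[h\,T_\theta v]+8e^{-m/2}.$$

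*Proof.* Each leaf $\ell$ is a subcube that fixes a set $Q_\ell$ of at most $K$ coordinates. Let $a_\ell=2^{-|Q_\ell|}$ and $\omega_\ell=a_\ell^{-1}T_\theta\mathbf 1_\ell$. The function $\omega_\ell$ is nonnegative, has mean $1$, and depends only on the coordinates in $Q_\ell$. Also $\sum_\ell a_\ell=1$, and $\sum_\ell a_\ell\omega_\ell=1$ pointwise.

On the cube of coordinates outside $Q_\ell$, define
$$\mathcal D_\ell(f)=\mathbb E_{\mathcal D}[\omega_\ell f],\qquad\lambda_\ell(f)=\mathbb E_{\mathcal D}[h\,\omega_\ell f],\qquad g_\ell=\mathbb E_{x_{Q_\ell}}[\omega_\ell\tilde h].$$
Because $\deg\omega_\ell\le K$, the distribution $\mathcal D_\ell$ is $3K$-wise uniform, and $\mathbb E[g_\ell f]=\lambda_\ell(f)$ whenever $\deg f\le K$. Clearly $0\le\lambda_\ell\le\mathcal D_\ell$. Thus Lemma 3.3 applies to $g_\ell$.

Noise acts independently on the coordinates, so the restriction of $T_\theta\tilde h$ to $\ell$ is $T_\theta g_\ell$. Summing over the leaves on which $v=1$ gives
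$$\mathbb E\big[|T_\theta\tilde h|\,v\big]\le1.005\sum_{\ell:\,v=1}a_\ell\lambda_\ell(1)+7e^{-m/2}+e^{-m}\sum_\ell a_\ell\|g_\ell\|_2 .$$
The first sum equals $\mathbb E_{\mathcal D}[h\,T_\theta v]$. Jensen's inequality gives $\|g_\ell\|_2^2\le\mathbb E[\omega_\ell\tilde h^2]$. Hence $\sum_\ell a_\ell\|g_\ell\|_2^2\le\|\tilde h\|_2^2\le1$, and the last sum is at most $1$. $\square$

**The strategy.** For a transcript prefix $\sigma$, let $h_\sigma(x)$ be the probability that $\mathcal P_x$, when fed the verifier's bits of $\sigma$, sends the prover's bits of $\sigma$. These functions satisfy:

- $h_\emptyset=1$;
- $h_{\sigma0}+h_{\sigma1}=h_\sigma$ if the prover speaks after $\sigma$;
- $h_{\sigma0}=h_{\sigma1}=h_\sigma$ if the verifier speaks after $\sigma$.

Let $g_\sigma=T_\theta\tilde h_\sigma$. The map $h\mapsto T_\theta\tilde h$ is linear and fixes the constant $1$, so the $g_\sigma$ satisfy the same identities. Write $g^+=\max(g,0)$.

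After $\sigma$, the prover $\mathcal P^*_z$ sends the bit $b$ with probability proportional to $g^+_{\sigma b}(z)$. If both values vanish, it sends $0$. Define $h^*_\sigma(z)$ from $\mathcal P^*_z$ as $h_\sigma(x)$ was defined from $\mathcal P_x$.

We claim that $h^*_\sigma\le g_\sigma^+$ for all $\sigma$. This holds at the root and is preserved at the verifier's turns. At a prover's turn, induction gives $g^+_{\sigma0}+g^+_{\sigma1}\ge g^+_\sigma\ge h^*_\sigma$. If the left side is zero, then $h^*_{\sigma b}=0$. Otherwise
$$h^*_{\sigma b}=h^*_\sigma\cdot\frac{g^+_{\sigma b}}{g^+_{\sigma0}+g^+_{\sigma1}}\le g^+_{\sigma b}.$$

**The comparison.** The strategy does not depend on the verifier's coins, so we may fix them. Fix also an outcome $o\in\{\text{accept},\text{reject}\}$. For a full transcript $\sigma$, let $v_\sigma(y)$ indicate that $\mathcal V^y$, when fed the prover's bits of $\sigma$, sends the verifier's bits of $\sigma$ and outputs $o$. This function has a decision tree of depth at most $K$.

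The probability of $o$ in the first experiment is $p_o=\sum_\sigma\mathbb E_{\mathcal D}[h_\sigma T_\theta v_\sigma]$. By Claim 3.4, its probability in the second is
$$\sum_\sigma\mathbb E[h^*_\sigma v_\sigma]\le\sum_\sigma\mathbb E[|g_\sigma|v_\sigma]\le1.005\,p_o+2^c\cdot8e^{-c-10}\le p_o+0.01 .$$
Applying this to both outcomes proves the theorem. $\square$

## 4 Lower Bounds for Noisy IPPs

### 4.1 The Hard Language

Fix constants $\varepsilon,\eta\in(0,1/2)$. Throughout this section $n$ is sufficiently large, and implicit constants may depend on $\varepsilon$ and on the constant noise rates.

Choose a rational $\gamma\in(0,(1/2-\varepsilon)/3]$, and set
$$B=\lceil3/\gamma^2\rceil,\qquad r=\lfloor n/(B+5)\rfloor,\qquad k=\big\lfloor r/\lceil100B/\eta\rceil\big\rfloor .$$
Parse an input as $(a,w,u)$ with $|w|=r$ and $|u|=Br$, so that $4r\le|a|\le5r$. A prefix of $a$ describes two Toeplitz matrices $H\in\mathbb F_2^{Bk\times r}$ and $M\in\mathbb F_2^{r\times k}$. For $s=(s_1,\dots,s_B)\in(\mathbb F_2^k)^B$, put $G(s)=(Ms_1,\dots,Ms_B)$. Define
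$$\mathcal L=\{(a,w,u):\ \mathsf{wt}(u\oplus G(Hw))\le\gamma Br\},$$
where $\mathsf{wt}$ is Hamming weight. Deciding membership takes two layers of matrix–vector products and one threshold, so $\mathcal L\in\mathsf{NC}^1$.

**Lemma 4.1** (Properties of the language). *There is a constant $\delta>0$ such that the following hold with $K=\lfloor\delta n\rfloor$.*

1. *For every $a$ and uniform $z=(w,u)$, the input $(a,z)$ is $\varepsilon$-far from $\mathcal L$ with probability $1-o(1)$.*

*Moreover, some $a$ satisfies both of the following.*

2. *For independent uniform $w$ and $s$, each of $(w,G(Hw))$ and $(w,G(s))$ is $4K$-wise uniform.*
3. *Let $R\subseteq[r]$ contain each index independently with probability $2\eta$. With probability $1-o(1)$, for every $v\ne0$ the vector $v^\top H$ has more than $K$ ones in $R$.*

*Proof.* If $(a,w,u)$ is $\varepsilon$-close to $\mathcal L$, then $u$ is within distance
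$$\varepsilon n+\gamma Br\le(\varepsilon+3/B+\gamma)Br\le(1/2-\gamma)Br$$
of one of at most $2^{6r}$ fixed strings, one for each value of the first two blocks. By Hoeffding's inequality, this has probability at most $2^{6r}e^{-2\gamma^2Br}\le(2/e)^{6r}$. This proves Item 1.

Choose $\delta$ so that $4K<\eta r/4$ and $\sum_{j\le4K}\binom rj\le2^{k/2}$. The product of a fixed nonzero vector with a random Toeplitz matrix is uniform. So, except with probability $2^{Bk}e^{-r/8}+2^{-k/2}=o(1)$, a random $a$ satisfies:

- $\mathsf{wt}(v^\top H)\ge r/4$ for every $v\ne0$;
- $y^\top M\ne0$ whenever $1\le\mathsf{wt}(y)\le4K$.

Fix such an $a$.

For Item 2, take a parity $(y_0,y_1,\dots,y_B)$ of weight between $1$ and $4K$. Its value on $(w,G(s))$ is $y_0^\top w+v^\top s$, where $v=(M^\top y_1,\dots,M^\top y_B)$. If $y_1=\dots=y_B=0$, then $y_0\ne0$ and the value is unbiased in both distributions. Otherwise $v\ne0$, which settles the case of independent $s$. For $s=Hw$ the value is $(y_0^\top+v^\top H)w$. This is unbiased because $\mathsf{wt}(v^\top H)>4K\ge\mathsf{wt}(y_0)$.

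For Item 3, fix $v\ne0$. The number of ones of $v^\top H$ in $R$ has mean at least $\eta r/2$. By a Chernoff bound, it is at most $\eta r/4$ with probability at most $e^{-\eta r/16}$. A union bound over the at most $2^{\eta r/100}$ choices of $v$ finishes the proof. $\square$

From now on $a$, $\delta$ and $K$ are fixed, and Theorem 3.1 is applied to the cube of pairs $(w,u)$. Let $\mathcal D_0$ be the law of $(w,G(Hw))$. Every $x$ in its support has $(a,x)\in\mathcal L$.

**Corollary 4.2.** *Let $\theta\in(0,1]$, let $\mathcal D$ be $4K$-wise uniform, and let $\mathcal V'$ use at most $K$ queries and $c$ bits of communication. Suppose that:*

- *for some strategies $(\mathcal P_x)$, with $x\leftarrow\mathcal D$ and $\nu\leftarrow\mathcal B_\theta$, the verifier with oracle $x\oplus\nu$ accepts $\mathcal P_x$ with probability at least $0.6$;*
- *for all strategies $(\mathcal P^*_z)$, the verifier with a uniform oracle $z$ accepts $\mathcal P^*_z$ with probability at most $0.4$.*

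*Then*
$$c=\Omega\left(\frac{\theta n}{\log n\cdot\log^2(2\log n/\theta)}\right).$$

*Proof.* We may assume $c\le n$. The conclusion of Theorem 3.1 fails, so (1) fails. Rearranging gives the bound. $\square$

### 4.2 When the Prover Is Noisy

**Theorem 4.3.** *For any $\eta^{\mathcal V}\in[0,1/2)$, every noisy $\varepsilon$-IPP for $\mathcal L$ at rates $(\eta,\eta^{\mathcal V})$ with $q\le\delta n$ has $c=\Omega(n/(\log n\,(\log\log n)^2))$.*

This also covers a noisy prover with only an upper bound $\eta$ on the rates, since such a protocol must work at rate $\eta$.

*Proof.* Let $\mathcal V'$ with oracle $z$ run the verifier on $(a,z)$, generating the verifier's noise itself. Let $\mathcal P'(y)$ run the honest prover on the view consisting of a freshly noised copy of $a$ followed by $y$. By soundness and Item 1 of Lemma 4.1, $\mathcal V'$ meets the second condition of Corollary 4.2. We establish the first in two steps.

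**Making the seed independent.** Let $e$ have independent $\mathsf{Bernoulli}(\gamma/2)$ bits, and put
$$z^{(1)}=(w,G(Hw)\oplus e),\qquad z^{(2)}=(w,G(s)\oplus e).$$
In experiment $j$, the verifier $\mathcal V'$ has oracle $z^{(j)}$ and interacts with $\mathcal P'(z^{(j)}\oplus\xi)$, where $\xi$ is noise of rate $\eta$. Since $(a,z^{(1)})\in\mathcal L$ with probability $1-o(1)$, experiment 1 accepts with probability at least $2/3-o(1)$.

Generate the prover's copy of $w$ by sampling $R$ as in Item 3 and replacing $w_R$ by fresh uniform bits. Condition on an $R$ that satisfies Item 3, and on the bits of $w$ outside $R$. For every $I\subseteq R$ with $|I|\le K$, the pair $(Hw,w_I)$ is uniform, since each nontrivial parity of it depends on $w_R$.

In both experiments, then, the seed given to $G$ is uniform, and conditioned on that seed, $w_R$ is $K$-wise uniform. Once the seed and all other randomness are fixed, the outcome is a depth-$K$ decision tree in $w_R$, because the prover does not see $w_R$. So the two conditional acceptance probabilities are equal. Experiment 2 therefore accepts with probability at least $2/3-o(1)$.

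**Isolating noise that the prover does not see.** In experiment 2, $w$ is uniform and independent of $s$. We may thus write the oracle as $x^0\oplus e$, where $x^0=(w,G(s))$ and $e$ now covers all coordinates. The prover's view is $y=x^0\oplus f$, with $f=e\oplus\xi$.

Each of the four values of $(e_i,f_i)$ has probability at least $\vartheta=\gamma\eta/2$. So $p_b=\Pr[e_i=1\mid f_i=b]$ lies in $[\vartheta,1-\vartheta]$. Independently for each $i$, first sample $f_i$, and then sample independently
$$e'_i\leftarrow\mathsf{Bernoulli}\left(\frac{p_{f_i}-\vartheta}{1-2\vartheta}\right),\qquad\nu_i\leftarrow\mathsf{Bernoulli}(\vartheta).$$
The pair $(e'\oplus\nu,f)$ has the same law as $(e,f)$.

Put $x=x^0\oplus e'$, which is $4K$-wise uniform by Item 2. The oracle is $x\oplus\nu$, and $\nu$ is independent of $(x,y)$. Let $\mathcal P_x$ sample $y$ conditioned on $x$ and run $\mathcal P'(y)$. This reproduces experiment 2, so Corollary 4.2 applies with the constant $\theta=t(\vartheta)\le1$. $\square$

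### 4.3 When the Noise Rate Is Unknown

**Theorem 4.4.** *Fix constants $0\le\eta_0<\eta_1<1/2$. Suppose one verifier with $q\le\delta n$ gives a noisy $\varepsilon$-IPP for $\mathcal L$, with a clean prover, at every verifier rate in $[\eta_0,\eta_1]$. Then $c=\Omega(n/(\log n\,(\log\log n)^2))$. This holds even if the honest prover is told the rate.*

*Proof.* Decrease $\eta_1$ if necessary so that $\theta=t(\eta_1)-t(\eta_0)\le1$. Let $\mathcal V'$ with oracle $y$ run the verifier on $(a,y)$, adding noise of rate $\eta_1$ to $a$ and noise of rate $\eta_0$ to $y$. Let $\mathcal P_x$ be the honest prover on $(a,x)$ for rate $\eta_1$.

For $x\leftarrow\mathcal D_0$ and $\nu\leftarrow\mathcal B_\theta$, running $\mathcal V'$ on $x\oplus\nu$ is an honest execution at rate $\eta_1$. It accepts with probability at least $2/3$.

Running $\mathcal V'$ on a uniform $z$ is an execution at rate $\eta_0$ on the input $(a\oplus\nu',z)$, where $\nu'\leftarrow\mathcal B_\theta$. Item 1 of Lemma 4.1 holds for every first block. So this execution accepts with probability at most $1/3+o(1)$, whatever the prover does. Corollary 4.2 completes the proof. $\square$

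### 4.4 When the Prover Is Clean and the Rate Is Known

**Theorem 4.5.** *Fix a constant $\eta^{\mathcal V}\in(0,1/2)$. Every noisy $\varepsilon$-IPP for $\mathcal L$ at rates $(0,\eta^{\mathcal V})$ with $1\le q\le\delta n$ satisfies*
$$c^2\cdot\min(q,c)=\Omega(n^2/\log^6n).$$

*Proof.* Let $t_0=t(\eta^{\mathcal V})$ and $\theta=C_1c\log^3n/n$, for a large constant $C_1$. If $\theta>\min(1,t_0/2)$, then $c=\Omega(n/\log^3n)$ and we are done. Otherwise (1) holds. Apply Theorem 3.1 to $\mathcal D_0$ and the honest provers on the inputs $(a,x)$, obtaining strategies $(\mathcal P^*_z)$.

Let $\mathcal V_t$ with oracle $y$ run the verifier on $(a,y)$, adding noise $\mathcal B_{t_0}$ to $a$ and noise $\mathcal B_t$ to $y$. Let $A(t)$ be the probability that $\mathcal V_t^z$ accepts $\mathcal P^*_z$ for uniform $z$.

Soundness gives $A(t_0)\le1/3+o(1)$. On the other hand, running $\mathcal V_{t_0-\theta}$ on $x\oplus\nu$, with $x\leftarrow\mathcal D_0$ and $\nu\leftarrow\mathcal B_\theta$, is an honest execution. So Theorem 3.1 gives $A(t_0-\theta)\ge2/3-0.01$. Hence
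$$A(t_0-\theta)-A(t_0)\ge0.3.\tag{3}$$

**Queries.** Fix $z$ and all randomness except the noise added to $z$. The outcome is then a function of at most $q$ successively revealed noise bits. These are independent Bernoulli bits. Their parameters in the two experiments of (3) differ by $O(\theta)$ and are bounded away from $0$ and $1$. The KL divergence between the two sequences is therefore $O(q\theta^2)$. Pinsker's inequality and (3) give $q\theta^2=\Omega(1)$.

**Communication.** Regard the interaction as a two-party protocol, where one party holds $z$ and the other holds its noisy copy. One extra bit announces the decision. By (3), this protocol distinguishes correlation $\mu_0=e^{-t_0}$ from correlation $\mu_1=e^{-t_0+\theta}$.

Following [HLPS19], we shift the correlation using public coins. In each coordinate, with probability $\mu_0$, both parties overwrite their bits by a common uniform bit. This maps correlation $0$ to $\mu_0$, and maps
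$$\mu=\frac{\mu_1-\mu_0}{1-\mu_0}=O(\theta)$$
to $\mu_1$. After fixing all coins suitably, we have a deterministic $(c+1)$-bit protocol that distinguishes correlation $\mu$ from $0$ with advantage at least $0.3$. Fact 2.5 and Pinsker's inequality give $c\theta^2=\Omega(1)$.

Thus $\min(q,c)\,\theta^2=\Omega(1)$, and substituting $\theta$ proves the theorem. $\square$

### 4.5 Robust IPPs

**Theorem 4.6.** *For every $\rho=\rho(n)\in[1/n,1]$, every $(\varepsilon,\rho)$-robust IPP for $\mathcal L$ with $q\le\delta n$ has $c=\Omega(\rho n/\log^3n)$.*

*Proof.* Let $\mathcal V'$ with oracle $y$ run the robust verifier on $(a,y)$, and accept when the queried bits are $\rho$-close to the accepting set. By robust soundness and Lemma 4.1, it accepts a uniform oracle with probability at most $1/3+o(1)$.

Take $\theta=\rho/10$, so that $\nu\leftarrow\mathcal B_\theta$ flips each bit with probability at most $\rho/20$. With the honest prover on $(a,x)$, the query set is independent of $\nu$. By Markov's inequality, more than a $\rho$ fraction of it is flipped with probability at most $1/20$. For $x\leftarrow\mathcal D_0$, the oracle $x\oplus\nu$ is therefore accepted with probability at least $2/3-1/20>0.6$. Now apply Corollary 4.2. $\square$

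## References

[AGR26] N. Amit, S. Goldwasser, and G. N. Rothblum. Interactive proofs with noisy data. ECCC Report No. 209, 2026.

[BHK+19] B. Barak, S. Hopkins, J. Kelner, P. K. Kothari, A. Moitra, and A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. *SIAM J. Comput.*, 2019.

[BHN+26] A. Bouland, A. Huang, A. Natarajan, I. Shalit, and A. Tal. BQP ⊆ IP does not relativize. arXiv:2609.25680, 2026.

[BHR05] E. Ben-Sasson, P. Harsha, and S. Raskhodnikova. Some 3CNF properties are hard to test. *SIAM J. Comput.*, 2005.

[CP17] M. Crouzeix and C. Palencia. The numerical range is a $(1+\sqrt2)$-spectral set. *SIAM J. Matrix Anal. Appl.*, 2017. arXiv:1702.00668.

[CT73] J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.*, 1973.

[EI20] A. Eskenazis and P. Ivanisvili. Polynomial inequalities on the Hamming cube. *Probab. Theory Related Fields*, 2020.

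[GW11] C. Gentry and D. Wichs. Separating succinct non-interactive arguments from all falsifiable assumptions. *STOC*, 2011.

[HI26] S. Heilman and P. Ivanisvili. A counterexample to Mendel–Naor heat smoothing for $1<p<2$. arXiv:2612.36345, 2026.

[HKK+26] J.-T. Hsieh, D. M. Kane, P. K. Kothari, J. Li, S. Mohanty, and S. Tiegel. Rigorous implications of the low-degree heuristic. arXiv:2601.05850, 2026.

[HLPS19] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019. Numbering as in arXiv:1901.09100.

[HLV18] E. Haramaty, C. H. Lee, and E. Viola. Bounded independence plus noise fools products. *SIAM J. Comput.*, 2018.

[HR24] T. Herman and G. N. Rothblum. Interactive proofs for general distribution properties. *FOCS*, 2024.

[KR15] Y. T. Kalai and R. D. Rothblum. Arguments of proximity. *CRYPTO*, 2015.

[O'D14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

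[RR20] G. N. Rothblum and R. D. Rothblum. Batch verification and proofs of proximity with polylog overhead. *TCC*, 2020.

[RTTV08] O. Reingold, L. Trevisan, M. Tulsiani, and S. Vadhan. Dense subsets of pseudorandom sets. *FOCS*, 2008.

[RVW13] G. N. Rothblum, S. Vadhan, and A. Wigderson. Interactive proofs of proximity: delegating computation in sublinear time. *STOC*, 2013.

[Woo26] K. Wood. Quantum interactive proofs of proximity. arXiv:2611.08858, 2026.

## A Proof of the Approximation Lemma

We prove Lemma 3.2. Let $k=\lceil m/\tau\rceil$, so that $m\le k\tau\le2m$. Take $s=p^{\le k}$. Then $\|s\|_2\le1$ and $\|s-p\|_2\le e^{-m}$. We will choose $s'$ to approximate $p$ with respect to a slowly varying weight that dominates $1+s^2$.

**The weight.** Write $\partial_Ss=\sum_{U\supseteq S}\hat s(U)\chi_{U\setminus S}$, and define
$$W=1+\sum_{S\subseteq[n]}\frac{|S|!}{(2k)^{|S|}}(\partial_Ss)^2 .$$
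The term $S=\emptyset$ shows that $W\ge1+s^2$. By Parseval's identity and $\deg s\le k$,
$$\mathbb EW=1+\sum_U\hat s(U)^2\sum_j\binom{|U|}j\frac{j!}{(2k)^j}\le1+\sum_{j\ge0}2^{-j}=3 .$$

Let $y^i$ denote $y$ with bit $i$ flipped. The difference $\partial_Ss(y)-\partial_Ss(y^i)$ is $0$ if $i\in S$, and is $\pm2\partial_{S\cup\{i\}}s(y)$ otherwise. Since $\sqrt W$ is a Euclidean norm, the triangle inequality gives
$$\sum_i\left(\sqrt{W(y^i)}-\sqrt{W(y)}\right)^2\le4\sum_S\sum_{i\notin S}\frac{|S|!}{(2k)^{|S|}}\big(\partial_{S\cup\{i\}}s(y)\big)^2\le8k\,W(y).\tag{4}$$
The last step uses that each nonempty $U$ arises as $S\cup\{i\}$ in $|U|$ ways.

**The numerical range.** Give the complex functions on the cube the inner product $\langle u,v\rangle_W=\mathbb E[u\bar vW]$. Let
$$Nu(x)=\tfrac12\sum_i\big(u(x)-u(x^i)\big),$$
so that $N\chi_S=|S|\chi_S$ and $T_\tau=e^{-\tau N}$. We claim that whenever $\|u\|_W=1$, the number $z=\langle Nu,u\rangle_W$ lies in
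$$\mathcal R=\{4k(\alpha+\mathrm i\beta)^2:\ \alpha\ge0,\ |\beta|\le1\}.$$

List each edge $(x,y)$ of the cube once, oriented so that $W(x)\ge W(y)$. Summing by edges gives $z=\mathcal E+\zeta$, where
$$\mathcal E=2^{-n-1}\sum_{(x,y)}W(x)\,|u(x)-u(y)|^2,$$
$$\zeta=2^{-n-1}\sum_{(x,y)}\big(u(x)-u(y)\big)\big(W(x)-W(y)\big)\overline{u(y)} .$$
On each edge, $W(x)-W(y)\le2\sqrt{W(x)}\big(\sqrt{W(x)}-\sqrt{W(y)}\big)$. Cauchy–Schwarz and (4) therefore give
$$|\zeta|^2\le\mathcal E\cdot2^{-n+1}\sum_y8k\,W(y)|u(y)|^2=16k\mathcal E .$$
If $\mathcal E=0$, then $z=0\in\mathcal R$. Otherwise write $z=4k(\alpha+\mathrm i\beta)^2$ with $\alpha\ge0$. Then
$$|\zeta|^2=|z-\mathcal E|^2=(|z|-\mathcal E)^2+16k\beta^2\mathcal E,$$
which forces $|\beta|\le1$. This proves the claim.

**The filter.** Define
$$\phi_0(z)=\exp\left(-e^{-12}\cosh\sqrt{z/(4k)}\right),\qquad\phi=\sum_{j=m}^{2m}\binom{2m}j\phi_0^{\,j}(1-\phi_0)^{2m-j}.$$
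Both functions are entire, because $\cosh$ is even.

On $\mathcal R$ we have $\operatorname{Re}\cosh(\alpha+\mathrm i\beta)=\cosh\alpha\cos\beta>0$ and $|\cosh(\alpha+\mathrm i\beta)|\le e^\alpha$. Hence $|\phi_0|\le1$ and $|1-\phi_0|\le\min(2,e^{\alpha-12})$. The function $1-\phi$ is the sum of the binomial terms with $j<m$, so
$$|1-\phi(z)|\le4^m\cdot2^m\cdot e^{(\alpha-12)m}.$$
Also $|e^{-\tau z}|=e^{4k\tau(\beta^2-\alpha^2)}\le e^{(8-4\alpha^2)m}$. Since $\alpha-4\alpha^2\le1/16$,
$$|(1-\phi(z))e^{-\tau z}|\le\big(8e^{-4+1/16}\big)^m\le e^{-m}\qquad\text{on }\mathcal R .$$
Apply Fact 2.4 to $N$ and this entire function. Since $\|\psi\|_W\le\sqrt3$,
$$\|p-\phi(N)p\|_W\le(1+\sqrt2)\sqrt3\,e^{-m}\le5e^{-m}.\tag{5}$$

**Truncation.** For real $j=4k\alpha^2$ with $\alpha\ge0$, we have $0\le\phi(j)\le(4\phi_0(j))^m$ and $2j/m\le16\alpha^2/\tau$. There is an absolute constant $C_2\ge1$ such that
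$$e^{-12}\cosh\alpha\ge\ln4+16\alpha^2/\tau\qquad\text{whenever }\alpha\ge C_2\log(2/\tau).$$
It follows that $\phi(j)\le e^{-2j}$ for all $j>d$, where
$$d=\lceil4kC_2^2\log^2(2/\tau)\rceil=O\big((m/\tau)\log^2(2/\tau)\big).$$

Let $s'=\sum_{j\le d}\phi(j)p^{=j}$ and $\Delta=\phi(N)p-s'$. For $j>d\ge4k$, Fact 2.3 gives $\|s\,p^{=j}\|_2\le\|s\|_4\|p^{=j}\|_4\le3^j$. Thus
$$\|\Delta\|_2,\ \|s\Delta\|_2\le\sum_{j>d}(3e^{-2})^j\le2^{-d}\le e^{-m}.$$
Together with (5) and $W\ge1+s^2$, this shows that $\|s'-p\|_2$ and $\|s(s'-p)\|_2$ are both at most $6e^{-m}$. Finally, since $|p|\le1$,
$$\|ss'-p^2\|_2\le\|s(s'-p)\|_2+\|p(s-p)\|_2\le7e^{-m}.\qquad\square$$
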